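# A Short Energy Proof of Exact Convergence for Tiki-Taka on Analog In-memory Computing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Analog in-memory accelerators can lower the energy cost of training, but their asymmetric weight updates bias stochastic gradient descent. The main theorem of Wu, Gokmen, Rasch and Chen states that the `Tiki-Taka` algorithm removes this bias and converges at the rate $O(1/\sqrt K)$ on smooth non-convex objectives. This paper gives a short, self-contained proof of that theorem. The asymmetric update of the main array is a step along the momentum gradient of a convex kinetic energy, and this step never increases the kinetic energy. An energy balance and a summation by parts then give the rate. The proof allows any ratio of the two learning rates and does not need the original large-noise condition. Its constant is explicit and depends on two dimensionless parameters, neither of which can be removed.

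## 1 Introduction

Analog in-memory accelerators store the weights of a model as conductances and update them in place. This saves data movement, but a resistive element responds differently to increments and decrements. When gradients are noisy, this asymmetry pulls the weights away from the critical points of the objective.

`Tiki-Taka` [2] counters the pull with a second array. To minimize $f:\mathbb R^D\to\mathbb R$ on asymmetric linear devices with range $\tau>0$, it starts from a given $W_0$ and from $P_0=0$, and iterates

$$P_{k+1}=P_k+\beta\big(\nabla f(W_k)+\varepsilon_k\big)-\frac{\beta}{\tau}\,|\nabla f(W_k)+\varepsilon_k|\odot P_k, \tag{TT-P}$$

$$W_{k+1}=W_k-\alpha P_{k+1}-\frac{\alpha}{\tau}\,|P_{k+1}|\odot W_k. \tag{TT-W}$$

Here $\alpha,\beta>0$ are learning rates, $\varepsilon_k$ is gradient noise, and $|\cdot|$ and $\odot$ act coordinate by coordinate.

### 1.1 Main results

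Write $\Delta:=f(W_0)-f^*$, where $f^*$ is a lower bound of $f$, and exclude the trivial case $\Delta=0$. Under the assumptions recalled in Section 2.1, with $\alpha=O(1/\sqrt{\sigma^2K})$ and $\beta=8\alpha L$, the main theorem of Wu, Gokmen, Rasch and Chen [1, Theorem 4] asserts that

$$\mathbb E\|P_{k+1}\|_\infty^2\le P_{\max}^2:=\frac{41L^2\tau^4D}{c^2\sigma^2}, \tag{1}$$

and that, if $33P_{\max}^2/\tau^2<1$,

$$\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla f(W_k)\|^2\le O\left(\sqrt{\frac{\Delta\sigma^2L}{K}}\;\frac{1}{1-33P_{\max}^2/\tau^2}\right). \tag{2}$$

The argument in [1] shows that $P_k$ tracks a multiple of the gradient, and it treats the asymmetry of (TT-W) as an error. Four coupled recursions are then balanced in a four-term Lyapunov function. This suggests a first question.

> **Q1)** *Can exact convergence be proved without tracking the gradient?*

It can, once the asymmetry of (TT-W) is made part of the energy. The resulting proof has explicit constants, so it also answers a second question.

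> **Q2)** *What must the constant hidden in (2) depend on?*

| | [1, Appendix H] | This paper |
|---|---|---|
| Lyapunov function | four terms | potential plus kinetic energy |
| Tracking estimate for $P_k$ | used | not used |
| Recursion for $\lVert P\rVert_\infty^2\lVert\nabla f\rVert^2$ | used | not used |
| Pathwise bound $\lVert P_k\rVert_\infty\le\tau$ | used | not used |
| Ratio $\beta/\alpha$ | prescribed | arbitrary |
| $33P_{\max}^2/\tau^2<1$ | required | only simplifies the constant |

*Table 1: Ingredients of the two proofs.*

**Our contributions.**

- **C1)** We identify a convex kinetic energy that generates (TT-W) and does not increase under it (Lemma 1).
- **C2)** We prove (1) and (2) by following $\|P_k\|^2$, the total energy and $\langle\nabla f(W_k),P_k\rangle$ through one iteration (Theorem 1 and Corollary 1). Each estimate uses only the preceding ones, so no coefficients need balancing.
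- **C3)** We show that our constant has to depend on the saturation degree and, when $\beta=8\alpha L$, on the noise level (Proposition 1).

### 1.2 Prior art

The algorithm is due to Gokmen and Haensch [2]. The discrete-time model and the theorem come from [1], whose arXiv version of June 2024 we follow. Later analyses [4, 5] treat general response functions. They evaluate the gradient at a combination of the arrays and assume strong convexity, so they do not cover (2).

The closest idea to ours is that of Onen et al. [3], who view `Tiki-Taka` as a damped oscillator whose friction comes from the asymmetry of the auxiliary array. Their analogy is drawn in continuous time, for a one-parameter regression, with the asymmetry of the main array left out. We take the mechanical picture from them.

The tools are those of the heavy ball method [6]. General convex kinetic energies, independent of position, are used by Maddison et al. [7] and, with stochastic gradients, by Williamson and Stillfjord [8]. Recovering the gradient from its inner product with the momentum is a device of Haraux and Jendoubi [9]; see also [10]. Stopping at an exit time is standard. To our knowledge, the new ingredient is the position-dependent kinetic energy of Lemma 1 and its use for `Tiki-Taka`. No result of these papers is assumed below.

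## 2 The Mechanics of Tiki-Taka

This section recalls the setting and describes the role of each asymmetric update.

### 2.1 Revisit the assumptions

The following three assumptions regroup Assumptions 1–5 of [1].

**Assumption 1 (Objective).** The gradient $\nabla f$ is $L$-Lipschitz on $\mathbb R^D$, $f\ge f^*$, and $f$ has a critical point in $[-\tau,\tau]^D$.

**Assumption 2 (Noise).** The vectors $\varepsilon_k$ are i.i.d. Each coordinate has the law of a random variable $\xi$ with $\mathbb E\xi=0$, $\mathbb E\xi^2\le\sigma^2/D$ and $\mathbb E|x+\xi|\ge c\sigma$ for all $x\in\mathbb R$, where $c,\sigma>0$.

**Assumption 3 (Bounded saturation).** For a constant $W_{\max}<\tau$, almost surely $\|W_k\|_\infty\le W_{\max}$ for all $k\le K$.

The critical point is not an extra hypothesis. It is declared in [1] to be implicit in bounded saturation, and it is used there, as here, to bound the gradient on the box.

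We prove slightly more than is asked, by stopping the algorithm when Assumption 3 fails. Fix $W_{\max}$ with $\|W_0\|_\infty\le W_{\max}<\tau$, and set

$$\gamma:=1-W_{\max}/\tau,\qquad T:=\inf\{k:\|W_k\|_\infty>W_{\max}\},\qquad N:=\min\{K,T\}.$$

Assumption 3 says that $T>K$. A reader who accepts it may put $N=K$ and ignore every indicator below.

### 2.2 Training dynamic as a heavy ball

Let $g_k:=\nabla f(W_k)$, and let $\mathbb E_k$ denote expectation given $\varepsilon_0,\dots,\varepsilon_{k-1}$. Define the force, the velocity and the kinetic energy by

$$d_k:=g_k+\varepsilon_k-\tfrac1\tau|g_k+\varepsilon_k|\odot P_k,\qquad v(P,W):=P+\tfrac1\tau|P|\odot W,\qquad \Phi(P,W):=\tfrac12\langle P,v(P,W)\rangle.$$

The algorithm then reads

$$P_{k+1}=P_k+\beta d_k,\qquad W_{k+1}=W_k-\alpha\,v(P_{k+1},W_k).$$

We use four constants:

$$G:=2L\tau\sqrt D,\qquad \mu:=\frac1\tau\inf_{x\in\mathbb R}\mathbb E|x+\xi|,\qquad \nu:=2\mu+\frac G\tau,\qquad S^2:=2(G^2+\sigma^2)\Big(1+\frac{P_{\max}^2}{\tau^2}\Big).$$

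Assumption 2 gives

$$c\sigma\le\tau\mu\le\mathbb E|\xi|\le\frac{\sigma}{\sqrt D},\qquad P_{\max}^2=\frac{41}{4}\,\frac{G^2\tau^2}{c^2\sigma^2}\ge\frac{10\,G^2}{\mu^2}. \tag{3}$$

### 2.3 Kinetic energy and friction

The first lemma concerns the main array.

**Lemma 1 (Kinetic energy).** *Let $\|W\|_\infty\le W_{\max}$.*

*(i) The function $\Phi(\cdot,W)$ is convex with gradient $v(\cdot,W)$. This gradient is $2$-Lipschitz, vanishes at $0$, and satisfies $[P]_i\,[v(P,W)]_i\ge\gamma[P]_i^2$ for every $i$.*

*(ii) For every $P$ and every $\alpha>0$, we have $\Phi\big(P,\,W-\alpha v(P,W)\big)\le\Phi(P,W)$.*

The second lemma says that the asymmetry of the auxiliary array acts, on average, as friction.

**Lemma 2 (Friction).** *Let Assumptions 1 and 2 hold. On the event $\{k<T\}$, we have $\|g_k\|\le G$ and*

$$\mathbb E_kd_k=g_k-m_k\odot P_k,\qquad\text{where } m_k:=\tfrac1\tau\,\mathbb E_k|g_k+\varepsilon_k|\in[\mu,\nu]^D.$$

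*On the same event, $\mathbb E_k\|d_k\|^2$ and $\mathbb E_k\|d_k-g_k\|^2$ are both at most $2(G^2+\sigma^2)(1+\|P_k\|^2/\tau^2)$.*

Appendix A verifies both lemmas.

## 3 Exact Convergence of Tiki-Taka

The two lemmas lead to the following bound, which holds at every noise level.

**Theorem 1 (Convergence of `Tiki-Taka`).** *Let Assumptions 1 and 2 hold, put $\rho:=\sqrt{\alpha L/\beta}$, and suppose that*

$$\beta\mu\le1,\qquad 2\beta S^2\le\mu P_{\max}^2. \tag{4}$$

*(a) For every $k$, $\ \mathbb E\big[\mathbf 1_{k\le T}\|P_k\|^2\big]\le P_{\max}^2$.*

*(b) If also $4\beta\rho\le1$, then for every $K\ge1$,*

$$\frac1K\,\mathbb E\sum_{k<N}\|\nabla f(W_k)\|^2\le\frac{(\nu+2\rho)^2}{\gamma\mu}\left(\frac{\Delta}{\alpha K}+2\beta S^2+2\alpha LP_{\max}^2\right). \tag{5}$$

> **Why the asymmetry leaves no error.** To first order, an iteration changes $f$ by $-\alpha\langle g_k,v\rangle$ and changes $\frac\alpha\beta\Phi$ by at most $\alpha\langle d_k,v\rangle$. The same velocity $v$ appears in both, asymmetry included, so the gradient cancels in the sum. What remains is mean-zero noise and friction, and therefore $P_k$ is small on average. Since a persistent gradient would make $P_k$ grow, the gradient is small on average too.

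Under the large-noise condition of [1], the constant simplifies.

**Corollary 1 (Explicit rate).** *Let Assumptions 1 and 2 hold, and let $33P_{\max}^2/\tau^2<1$. Fix any $\rho>0$, and set $\kappa:=\rho/\mu$, $\alpha=\rho\sqrt{\Delta/(\sigma^2LK)}$ and $\beta=\alpha L/\rho^2$. Then for every $K\ge1$,*

$$\frac1K\,\mathbb E\sum_{k<N}\|\nabla f(W_k)\|^2\le\frac{C(\kappa)}{\gamma}\sqrt{\frac{\Delta\sigma^2L}{K}},\qquad C(\kappa):=\frac{(3+2\kappa)^2(7+\kappa^2)}{\kappa}. \tag{6}$$

Appendix B contains both proofs.

**Recovering the theorem of [1].** Under Assumption 3 we have $N=K$. Take $\rho^2=1/8$, so that $\beta=8\alpha L$.

- If $\alpha=O(1/\sqrt{\sigma^2K})$, then (4) holds for large $K$. Smallness of $\beta$ is likewise required in [1, Lemma 7]. Since $\|\cdot\|_\infty\le\|\cdot\|$, Theorem 1(a) gives (1).
- Since $1\le1/(1-33P_{\max}^2/\tau^2)$, Corollary 1 gives (2). By (5), every other $\alpha$ of order $1/\sqrt K$ also gives the rate $O(1/\sqrt K)$.

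The appendix of [1] uses a different rule, $\beta=8\alpha L\tau^2D/\sigma^2$. This is the case $\rho^2=\sigma^2/(8\tau^2D)$, for which Gaussian noise of variance $\sigma^2/D$ has $\kappa=\sqrt\pi/4$. The choice $\rho=\mu$ gives $C=200$ for every noise law.

**Remark 1 (Two steps that are avoided).** The proof in [1] bounds $\|P_k\|_\infty$ by $\tau$ through a result that needs $\beta\|g_k+\varepsilon_k\|_\infty\le\tau$, which fails for unbounded noise. Its last step also needs $128/(c^2D)<1$, whereas (3) forces $c^2D\le1$. Our proof has no counterpart of either step.

## 4 Performance Limits of Tiki-Taka

The constant in (2) is left unspecified in [1], although the discussion there suggests a rate free of $W_{\max}$. Our constant depends on $\gamma$ and $\kappa$. The next result shows that neither dependence can be dropped from (6). It plays no part in the convergence proof.

**Proposition 1 (Dependence of the constant).** *Use the learning rates of Corollary 1 with $\beta=8\alpha L$, and consider instances that satisfy its hypotheses.*

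*(i) There is an instance for which Assumption 3 holds at every large $K$, with some $W_{\max}=W_{\max}(K)<\tau$, while the left side of (2) stays above a positive constant.*

*(ii) There are fixed $f,\tau,W_0,W_{\max},c$ and $a>0$ such that, for each large $\sigma$, some noise law makes the left side of (6) at least $a\sigma^2/\sqrt K$ for all large $K$.*

*(iii) For every instance and every fixed $W_{\max}<\tau$, we have $\mathbb P(T\le K)>0$ for all large $K$.*

Appendix C gives the proof.

Part (iii) is the reason for the exit time. If Assumption 3 is imposed with one $W_{\max}$ for all horizons, then (2) is vacuous for large $K$, whatever its constant. If $W_{\max}$ may depend on the horizon, part (i) shows that the constant must depend on $W_{\max}$.

The bounds (5) and (6) hold without Assumption 3, and the energy also controls the exit. If $f-f^*\ge h>0$ outside $[-W_{\max},W_{\max}]^D$, then (8), (9) and Markov's inequality give $\mathbb P(T\le K)\le(7+\kappa^2)\Delta/h$ for large $K$ in the setting of Corollary 1.

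## 5 Conclusions and Limitations

`Tiki-Taka` is a heavy ball method in which one array supplies the friction and the other shapes the kinetic energy. Its exact convergence follows from the resulting energy balance. As in [1], the analysis covers linear response functions with symmetric point zero, and it gives no guarantee once the weights leave the unsaturated region. Extending Lemma 1 to other devices is a natural next step.

---

# Supplementary Material

## A Proof of the Mechanical Properties

### A.1 Proof of Lemma 1: Kinetic Energy

In one coordinate, $v=p+|p|w/\tau$ and $\Phi=\frac12(p^2+p|p|w/\tau)$, so $\partial_p\Phi=v$. As a function of $p$, the velocity $v$ vanishes at $0$ and is linear on each half-line, with slopes $1\pm w/\tau\in[\gamma,2]$. This proves (i).

Replacing $w$ by $w-\alpha v$ changes $\Phi$ by $-\frac{\alpha}{2\tau}|p|\,pv$, and $pv\ge0$. This proves (ii). ∎

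### A.2 Proof of Lemma 2: Friction

The box $[-\tau,\tau]^D$ has diameter $2\tau\sqrt D$ and contains both $W_k$ and a critical point. Hence $\|g_k\|\le G$.

The formula for $\mathbb E_kd_k$ and the bound $[m_k]_i\ge\mu$ follow from the definitions. For any $x$, Jensen's inequality gives $|x|\le\mathbb E|x+\xi|$, so $\mathbb E|\xi|\le\mathbb E|x+\xi|+|x|\le2\,\mathbb E|x+\xi|$. Thus $\mathbb E|\xi|\le2\tau\mu$, and $[m_k]_i\le(G+\mathbb E|\xi|)/\tau\le\nu$.

Finally, $d_k$ and $d_k-g_k$ differ from $g_k+\varepsilon_k$ and $\varepsilon_k$, respectively, by a vector of norm at most $\|g_k+\varepsilon_k\|\,\|P_k\|/\tau$. Now use $\|x+y\|^2\le2\|x\|^2+2\|y\|^2$ and $\mathbb E_k\|\varepsilon_k\|^2\le\mathbb E_k\|g_k+\varepsilon_k\|^2\le G^2+\sigma^2$. ∎

## B Proof of Tiki-Taka Convergence

The event $\{k<T\}$ is determined by $\varepsilon_0,\dots,\varepsilon_{k-1}$, so its indicator can be taken out of $\mathbb E_k$. Condition (4) is assumed in B.1–B.3.

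### B.1 Proof of Theorem 1(a): Bounded $P_k$

We use induction, starting from $P_0=0$. If the claim holds at $k$, Lemma 2 gives

$$\mathbb E\big[\mathbf 1_{k<T}\|d_k\|^2\big]\le S^2,\qquad \mathbb E\big[\mathbf 1_{k<T}\|d_k-g_k\|^2\big]\le S^2. \tag{7}$$

On $\{k<T\}$ we have $2\langle P_k,g_k\rangle\le\mu\|P_k\|^2+G^2/\mu$, and therefore

$$\begin{aligned}\mathbb E_k\|P_{k+1}\|^2&=\|P_k\|^2+2\beta\langle P_k,\,g_k-m_k\odot P_k\rangle+\beta^2\,\mathbb E_k\|d_k\|^2\\&\le(1-\beta\mu)\|P_k\|^2+\beta G^2/\mu+\beta^2\,\mathbb E_k\|d_k\|^2.\end{aligned}$$

Since $\{k+1\le T\}=\{k<T\}$, it follows that

$$\mathbb E\big[\mathbf 1_{k+1\le T}\|P_{k+1}\|^2\big]\le(1-\beta\mu)P_{\max}^2+\beta G^2/\mu+\beta^2S^2.$$

By (3) and (4), each of the last two terms is at most $\beta\mu P_{\max}^2/2$. This closes the induction and proves (7) for every $k$. ∎

On $\{k<T\}$, Lemma 1(i) gives $\|W_{k+1}-W_k\|\le2\alpha\|P_{k+1}\|$. Together with part (a), this makes all expectations below finite.

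### B.2 Proof of the Energy Lemma

Put $W_{-1}:=W_0$ and $V_k:=v(P_k,W_{k-1})$, so that $W_k=W_{k-1}-\alpha V_k$ for all $k\ge0$. Define the total energy

$$H_k:=f(W_k)-f^*+\frac\alpha\beta\,\Phi(P_k,W_{k-1}).$$

Then $H_0=\Delta$, and $H_k\ge0$ for $k\le T$ by Lemma 1(i).

**Lemma 3 (Energy Lemma).** *Under Assumptions 1 and 2 and condition (4),*

$$\mathbb EH_N+\alpha\gamma\mu\,\mathbb E\sum_{k<N}\|P_k\|^2\le B:=\Delta+2\alpha K\big(\beta S^2+\alpha LP_{\max}^2\big). \tag{8}$$

*Proof.* Let $k<T$. Smoothness gives

$$f(W_{k+1})\le f(W_k)-\alpha\langle V_{k+1},g_k\rangle+2\alpha^2L\|P_{k+1}\|^2.$$

Convexity of $\Phi(\cdot,W_k)$, followed by Lemma 1(ii), gives

$$\Phi(P_{k+1},W_k)-\beta\langle V_{k+1},d_k\rangle\le\Phi(P_k,W_k)\le\Phi(P_k,W_{k-1}).$$

Combine the two, and then use $\|V_{k+1}-v(P_k,W_k)\|\le2\beta\|d_k\|$:

$$\begin{aligned}H_{k+1}-H_k&\le\alpha\langle V_{k+1},\,d_k-g_k\rangle+2\alpha^2L\|P_{k+1}\|^2\\&\le\alpha\langle v(P_k,W_k),\,d_k-g_k\rangle+2\alpha\beta\|d_k\|\,\|d_k-g_k\|+2\alpha^2L\|P_{k+1}\|^2.\end{aligned}$$

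By Lemmas 1 and 2, the first term has conditional mean

$$-\alpha\langle v(P_k,W_k),\,m_k\odot P_k\rangle\le-\alpha\gamma\mu\|P_k\|^2.$$

After multiplication by $\mathbf 1_{k<T}$, the second term has mean at most $2\alpha\beta S^2$, by (7) and the Cauchy–Schwarz inequality. The third has mean at most $2\alpha^2LP_{\max}^2$, by Theorem 1(a). Summing over $k<K$ gives (8). ∎

### B.3 Proof of Theorem 1(b): Convergence of Tiki-Taka

Let $Y_k:=\langle g_k,P_k\rangle$. For $k<T$,

$$Y_{k+1}-Y_k=\beta\langle g_k,d_k\rangle+\langle g_{k+1}-g_k,\,P_{k+1}\rangle\ge\beta\langle g_k,d_k\rangle-2\alpha L\|P_{k+1}\|^2,$$

and Lemma 2 gives

$$\mathbb E_k\langle g_k,d_k\rangle\ge\|g_k\|^2-\nu\|g_k\|\,\|P_k\|\ge\tfrac12\|g_k\|^2-\tfrac12\nu^2\|P_k\|^2.$$

Multiply the first inequality by $2/\beta$, sum over $k<N$ and take expectations. Since $P_0=0$ and $\alpha L/\beta=\rho^2$,

$$\mathbb E\sum_{k<N}\|g_k\|^2\le(\nu^2+4\rho^2)\,\mathbb E\sum_{k<N}\|P_k\|^2+\mathbb E\Big[\frac2\beta Y_N+4\rho^2\|P_N\|^2\Big].$$

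The last term is bounded by the energy. Smoothness gives $f^*\le f(W_N-g_N/L)\le f(W_N)-\|g_N\|^2/(2L)$. With Lemma 1(i), this yields

$$Z:=\|g_N\|^2+\rho^2\|P_N\|^2\le2LH_N/\gamma.$$

Using $2\rho Y_N\le Z$ and $4\beta\rho\le1$, we obtain

$$\frac2\beta Y_N+4\rho^2\|P_N\|^2\le\frac{2Z}{\beta\rho}\le\frac{4\rho}{\alpha\gamma}H_N.$$

Now (8) and $\mu\le\nu$ give

$$\mathbb E\sum_{k<N}\|g_k\|^2\le\frac{\nu^2+4\rho^2+4\rho\mu}{\alpha\gamma\mu}\,B\le\frac{(\nu+2\rho)^2}{\alpha\gamma\mu}\,B.$$

Dividing by $K$ proves (5). ∎

### B.4 Proof of Corollary 1: Explicit Rate

By (3), the condition $33P_{\max}^2<\tau^2$ implies $18G\le c\sigma\le\tau\mu\le\sigma$. Hence

$$\nu\le3\mu,\qquad S^2\le3\sigma^2,\qquad 2\mu^2P_{\max}^2\le\sigma^2.$$

Let $r:=\sqrt{\Delta\sigma^2L/K}$. The learning rates satisfy $\Delta/(\alpha K)=\beta\sigma^2=r/\rho$ and $\alpha L=\beta\kappa^2\mu^2$. Therefore

$$B\le(7+\kappa^2)\Delta, \tag{9}$$

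and the right side of (5) is at most $\frac{(3\mu+2\rho)^2}{\gamma\mu}\,(7+\kappa^2)\,\frac r\rho=C(\kappa)\,r/\gamma$.

It remains to check the hypotheses of Theorem 1. If $r\ge\min\{1,\kappa\}\,G^2$, then (6) is immediate, because its left side is at most $G^2$ and $C(\kappa)\ge\max\{1,1/\kappa\}$. Otherwise $\beta\rho=r/\sigma^2$ and $\beta\mu=r/(\kappa\sigma^2)$ are both at most $G^2/\sigma^2\le1/4$. In that case (3) also gives $2\beta S^2\le6G^2/\mu\le\mu P_{\max}^2$, so Theorem 1 applies. ∎

## C Proof of Proposition 1: Dependence of the Constant

**(Example)** For (i) and (ii), fix any $D$ and take $f(W)=\sum_i(1+\cos[W]_i)$, with $L=1$, $f^*=0$ and $\tau=3$. The origin is a critical point. Let the noise coordinates be independent and uniform on $\{\pm\sigma/\sqrt D\}$, with $\sigma\ge111D$. Then

$$c=1/\sqrt D,\qquad \mu=\frac{\sigma}{3\sqrt D},\qquad P_{\max}=\frac{9\sqrt{41}\,D}{\sigma}.$$

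In particular, $33P_{\max}^2<\tau^2$ and $\kappa\le1$. Take $K$ large enough for (4) to hold.

**Part (i).** Start every coordinate at $2.9$. In one coordinate, both updates have the form $x\mapsto(1-\theta)x\pm\theta\tau$.

For (TT-P), $\theta=\beta|[g_k+\varepsilon_k]_i|/\tau$, which is at most $1$ for large $K$. So $\|P_k\|_\infty\le\tau$. For (TT-W), we then have $\theta=\alpha|[P_{k+1}]_i|/\tau\le\alpha<1$. Hence Assumption 3 holds with $W_{\max}=3-0.1(1-\alpha)^K$.

Apply (8) with horizon $k\le K$ and the same learning rates. With (9), it gives $\mathbb Ef(W_k)\le8D(1+\cos2.9)<D/4$. By symmetry and Markov's inequality, each coordinate $w$ of $W_k$ satisfies $\cos w\le0$ with probability at least $3/4$. On that event, $\pi/2\le|w|\le3$. Thus $\mathbb E\|g_k\|^2\ge\frac34D\sin^23$ for all $k\le K$.

**Part (ii).** Start every coordinate at $2$ and take $W_{\max}=2.5$. Let $n:=\lfloor1/(8\alpha P_{\max})\rfloor$. For large $K$, this number is at most $K$ and is of order $\sigma^2\sqrt K$, with constants independent of $\sigma$. By Theorem 1(a),

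$$\mathbb E\sum_{k<\min\{n,T\}}\|W_{k+1}-W_k\|\le2\alpha nP_{\max}\le\tfrac14.$$

With probability at least $1/2$, the sum is below $1/2$. On that event $T>n$, and every coordinate of $W_0,\dots,W_n$ lies in $(1.5,2.5)$, where the sine exceeds $1/2$. The left side of (6) is therefore at least $n/(8K)$, which is of order $\sigma^2/\sqrt K$.

**Part (iii).** The negative part of $\xi$ has mean $\mathbb E|\xi|/2\ge\tau\mu/2$. So some interval $I=[-b,-\tau\mu/2]$ has $\mathbb P(\xi\in I)>0$. Consider the event, of positive probability, that $[\varepsilon_k]_1\in I$ for all $k<K$. We show that $T\le K$ on this event.

Suppose instead that $T>K$. Let $p_k$ and $w_k$ be the first coordinates of $P_k$ and $W_k$, and put $u_k:=-[g_k+\varepsilon_k]_1$. Since $G\le\tau\mu/18$, we have $u_k\in[\tau\mu/3,\,b+G]$, and

$$\tau+p_{k+1}=(1-\beta u_k/\tau)(\tau+p_k).$$

For large $K$, it follows that $p_k$ decreases within $[-\tau,0]$ and falls below $-\tau/2$ after $O(1/\beta)$ steps. Since $p_{k+1}\le0$,

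$$\tau-w_{k+1}=(1-\alpha|p_{k+1}|/\tau)(\tau-w_k).$$

Hence $w_k$ exceeds $W_{\max}$ after $O(1/\alpha)$ further steps. The total is $O(\sqrt K)$, which contradicts $T>K$ for large $K$. ∎
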